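# Diameter-Free Minimax Regret for Online Markov Decision Processes with Max-Min Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent follows one trajectory of an unknown Markov decision process with $K$ types of rewards, and is judged by the smallest of the $K$ average rewards. For instances of diameter $D$, Cheung (2020) obtained regret $\tilde O(D/T^{1/3}+D\sqrt{\Gamma SA/T})$. We prove the bound $\tilde O(\sqrt{HSA/T})$ after a polynomial burn-in, where $H\le D$ bounds the bias spans of the scalarized problems. The rate is minimax optimal up to logarithms, depends on $K$ only through logarithms, and holds even when the diameter is infinite. The algorithm does not know $H$. It repeatedly tests whether a reward vector is attainable, and corrects the imbalance left by each test in later phases.

## 1. Model, and a Short Literature Review

An instance of MDP-MMF has a set $\mathcal S$ of $S$ states, a set $\mathcal I$ of $SA$ state-action pairs, and a known horizon $T$. We write $s(i)$ for the state of the pair $i$. At time $t$ the agent selects a pair $i_t$ with $s(i_t)=s_t$. It then observes a state $s_{t+1}\sim p_{i_t}$ and a reward vector $V_t\in[0,1]^K$ with mean $v(i_t)$. Given $i_t$, this outcome has a fixed law, is independent of the past, and may have correlated components. Both $p$ and $v$ are unknown.

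For $x\in\mathbb R^{\mathcal I}$, let $x(s)=\sum_{i:s(i)=s}x(i)$ and $v(x)=\sum_ix(i)v(i)$. Let $\mathcal X$ be the set of probability vectors on $\mathcal I$ with $x(s)=\sum_ix(i)p_i(s)$ for all $s$. The benchmark and regret are those of Cheung (2020):

$$\mathrm{opt}=\max_{x\in\mathcal X}\min_kv_k(x),\qquad \mathrm{Reg}=\mathrm{opt}-\min_k\frac1T\sum_{t=1}^TV_{t,k}.$$

For $g:\mathcal S\to\mathbb R$, write $p_ig=\sum_sp_i(s)g(s)$ and $\partial g(i)=p_ig-g(s(i))$. The letter $\theta$ always denotes a probability vector in $\mathbb R^K$.

**Assumption 1.** *There is $H\ge1$ such that, for every $\theta$, some $\rho_\theta\in\mathbb R$ and $h_\theta\in[0,H]^{\mathcal S}$ solve the Bellman equation of the reward $\theta^\top v$. That is, the gaps*

$$\Delta_\theta(i)=\rho_\theta-\theta^\top v(i)-\partial h_\theta(i)$$

*are nonnegative, and every state has a greedy pair, whose gap is zero.*

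Each $x\in\mathcal X$ satisfies $\theta^\top v(x)=\rho_\theta-x\cdot\Delta_\theta$. Hence $\rho_\theta=\max_{x\in\mathcal X}\theta^\top v(x)\in[0,1]$, and the minimax theorem gives $\mathrm{opt}=\min_\theta\rho_\theta$. By telescoping, no policy has expected regret below $-H/T$.

Since $\partial h_\theta\le1$, a communicating instance of diameter $D\ge1$ satisfies Assumption 1 with $H=D$. The span can be much smaller. If every stationary policy reaches one fixed state in expected time at most $\tau$, then $H=2\tau$ suffices. A uniformly stable queue with buffer size $S$ thus has $H=O(S)$, while $D$ is exponential in $S$. The assumption also holds for all weakly communicating instances, where $D$ may be infinite.

**Literature Review.** The theorem we improve is due to Cheung (2020). Its bound is $\tilde O(D/T^{1/3}+D\sqrt{\Gamma SA/T})$, where $\Gamma$ is the largest support size of a transition. The $T^{-1/2}$ rate of Cheung (2019) requires a smooth objective. Mandal & Gan (2022) study max-min welfare with episodic resets.

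For one reward type, span-dependent regret originates with Bartlett & Tewari (2009). The optimal rate is attained by Zhang & Ji (2019), Boone & Zhang (2024) and Zamir et al. (2026). The closest diameter-free results with vector rewards concern a single constraint. Chen et al. (2022) obtain total regret of order $\sqrt T$ through non-convex planning. Yu et al. (2026) obtain order $S^2A\sqrt T$ efficiently, assuming a Slater condition and an optimal stationary policy with known bias spans. MDP-MMF need not have a near-optimal stationary policy.

Several of our tools are borrowed.

- The game between occupancy measures and dual variables follows Agrawal & Devanur (2014) and Jin & Sidford (2020).
- Its players use the logarithmic barrier (Foster et al., 2016; Wei & Luo, 2018) and the online Newton step (Hazan et al., 2007).
- Li & Tsuchiya (2026) remove a factor $\sqrt S$ in episodic adversarial MDPs by feeding temporal-difference errors to an occupancy-measure learner. Our balancing update uses the same principle.
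- We also use optimistic occupancy measures (Rosenberg & Mansour, 2019), an explore-or-exploit split (Kearns & Singh, 2002), and re-solving (Jasin & Kumar, 2012).

## 2. Algorithm RTT

Algorithm RTT (Re-solving with Target Tests) is displayed in Algorithm 1. Given $\delta\in(0,1)$ and a sufficiently large absolute integer $c_0$, set

$$\iota=\lceil\ln(2KSAT/\delta)\rceil,\qquad \zeta=c_0SA\iota^2,\qquad M=9\iota^2,\qquad P=150\iota^3.$$

If $T<\zeta^{150}$, the agent acts arbitrarily.

Call $w\in\mathbb R^K$ *attainable* if $\theta^\top w\le\rho_\theta$ for all $\theta$. By the minimax theorem, this means that $v(x)\ge w$ for some $x\in\mathcal X$. In each phase, the agent guesses a total $\mu$ that every reward type can still reach. It then tests the average reward vector that this guess would require.

> **Algorithm 1: RTT**
>
> Set $\bar\mu=T$. For phases $r=0,\dots,P-1$, while the number $T_r$ of remaining steps exceeds $\sqrt T$:
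>
> 1. Let $\Sigma_r$ be the total reward vector collected before the phase. Set $\alpha_r=\min\{1/8,\ (5/4)^r\,2M/\sqrt T\}$ and $n_r=\lfloor\alpha_rT_r/(2M)\rfloor$.
> 2. For $l=0,\dots,2\iota$, set $\mu=\bar\mu-2^l$ and call $\mathrm{TEST}((\mu\mathbf 1-\Sigma_r)/T_r,\ n_r)$ up to $3\iota$ times.
> 3. At the first acceptance, set $\bar\mu\leftarrow\bar\mu-\lfloor2^{l-1}\rfloor$ and end the phase.
>
> Act arbitrarily in any remaining steps.

A phase makes at most $M$ calls and uses at most $T_r/16$ steps. Each call continues from the current state and uses the parameters

$$\beta=\zeta^9,\quad J=\zeta^{10},\quad L=n/\zeta^{22},\quad B=\sqrt T/\zeta^{11},\quad X=\zeta^{24},\quad b=\zeta^{-74}.$$

> **Algorithm 2: $\mathrm{TEST}(w,n)$**
>
> 1. Reject if $\max_kw_k>1$. Otherwise replace $w$ by its positive part. If $n\le\sqrt T$, take $n$ arbitrary steps and accept.
> 2. Discard earlier data. Set $u_1=T^{-2}\mathbf 1$, $\bar d_1=0$, $\mathbf A_0=I$ and $\Lambda_0=0$.
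> 3. Repeat $J$ times. Compute the estimates and the set $W$. If the current state $s^\circ$ is outside $W$, run an exploration episode. Otherwise run a balancing episode, and reject if it raises an alarm.
> 4. Reject.
>
> The call stops and accepts as soon as it has taken $n$ steps.

**Estimates.** At the start of an episode, let $N(i)$ be the number of uses of $i$ in this call, rounded down to a power of two, or $0$ if there are none. Let $\hat p_i$ and $\hat v(i)$ be the empirical means of the first $N(i)$ outcomes. Define

$$\mathcal C(i)=\{p':N(i)\,\mathrm{KL}(\hat p_i\|p')\le\zeta\},\qquad \tilde v_k(i)=\min\Big\{1,\ \hat v_k(i)+\sqrt{5\iota/N(i)}\Big\},$$

$$\tilde z(i)=\tilde v(i)-w,\qquad \kappa(i)=\min\{1,\beta/N(i)\}.$$

If $N(i)=0$, then $\mathcal C(i)$ is the whole simplex, $\tilde v(i)=\mathbf 1$ and $\kappa(i)=1$. A kernel $\tilde p$ is *plausible* if $\tilde p_i\in\mathcal C(i)$ for all $i$.

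**Stopping Criteria.** After each use of a pair $i$, an independent bell *rings* with probability $\kappa(i)$ and ends the episode. Each pair also has a quota. An episode ends instead of taking a step that would exceed a quota.

**Exploration Episodes.** A *plan* from $s^\circ$ is a vector $q\ge0$, together with a plausible $\tilde p$, such that

$$q(s)\le\mathbf 1(s=s^\circ)+\sum_iq(i)(1-\kappa(i))\tilde p_i(s)\qquad\text{for all }s.\tag{1}$$

Summing (1) gives $\kappa\cdot q\le1$. Plans form a compact convex set in the variables $q(i)\tilde p_i(s)$. Define

$$\mathrm{val}(s^\circ)=\max_{\text{plans from }s^\circ}\Big\{\kappa\cdot q-\frac{\|q\|_1}{L}-\frac1B\max_k(-q\cdot\tilde z_k)^+\Big\}\in[0,1].$$

Let $c$ be the smallest of the $S+1$ numbers $\frac14+\frac{l}{4S}$, $0\le l\le S$, for which $(c,c+\frac1{4S}]$ contains no value of $\mathrm{val}$. Set $W=\{s:\mathrm{val}(s)\le c\}$ and $\mathcal I_W=\{i:s(i)\in W\}$. The plan that uses $i$ once and stops shows that

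$$\kappa(i)=\beta/N(i)\le3/4\qquad\text{for }i\in\mathcal I_W.\tag{2}$$

An exploration episode follows an optimal plan from $s^\circ$, with quotas $\zeta q(i)$. At state $s$, it selects each pair $i$ at $s$ with probability $q(i)$ divided by the right side of (1). It ends with the remaining probability, or if that right side is zero. Under $\tilde p$ and without quotas, its expected counts are $q$.

**Balancing Episodes.** Number these episodes by $j=1,2,\dots$. Let $\mathcal F_j$ be the set of $x\in(0,\infty)^{\mathcal I}$ such that $\kappa(i)x(i)\le X$ on $\mathcal I_W$ and, for some plausible $\tilde p$,

$$x(s)\ge\mathbf 1(s=s^\circ)+\sum_{i\in\mathcal I_W}x(i)(1-\kappa(i))\tilde p_i(s)\qquad\text{for all }s\in W.\tag{3}$$

This set is convex. It is nonempty, because on $\mathcal I_W$ one may take the expected counts of the uniform policy, started once from each state of $W$ and stopped at a ring or an exit. The agent computes

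$$x_j=\arg\min_{x\in\mathcal F_j}\sum_i\big[u_j(i)x(i)-\ln x(i)\big].$$

At state $s$ it selects pairs with probabilities $x_j(i)/x_j(s)$. The quotas are $\zeta/\kappa(i)$, and the episode also ends on leaving $W$.

The update uses a dual variable $d=(\vartheta,f)\in\mathbb R^K\times\mathbb R^{\mathcal S}$. Put

$$y_{d,i}(s')=\vartheta^\top\tilde z(i)+f(s')-f(s(i)).$$

Let $\mathcal D_j$ be the convex set of all $d$ with $\vartheta\ge0$, $\|\vartheta\|_1\le\sqrt{\zeta/T}$, $f\in[0,b]^{\mathcal S}$, and

$$N(i)\,|\hat p_iy_{d,i}|\le2\zeta^2,\qquad N(i)\,\hat p_iy_{d,i}^2\le\zeta^2\qquad\text{for all }i\in\mathcal I_W.\tag{4}$$

Before the episode, $d_j$ is set to the projection of $\bar d_j$ onto $\mathcal D_j$ in the norm induced by $\mathbf A_{j-1}$.

Let $Y_j(i;d)$ be the sum of $y_{d,i}(s_{t+1})$ over the steps of the episode that use $i$, and let $Y_j(d)=\sum_iY_j(i;d)$. These are linear in $d$. Define a positive semidefinite matrix $Q_j$ and a loss $\ell_j$ by

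$$d^\top Q_jd=Y_j(d)^2+\sum_iY_j(i;d)^2,\qquad \ell_j(d)=Y_j(d)+d^\top Q_jd.$$

The *first alarm* is raised if $\sum_i|Y_j(i;d_j)|>1/2$. Otherwise the agent sets

$$u_{j+1}(i)=\frac{1-Y_j(i;d_j)}{x_j(i)},\qquad \Lambda_j=\Lambda_{j-1}+\sum_i\ln\big(1-Y_j(i;d_j)\big),$$

$$\mathbf A_j=\mathbf A_{j-1}+Q_j,\qquad \bar d_{j+1}=d_j-\tfrac12\mathbf A_j^{-1}\nabla\ell_j(d_j).$$

The *second alarm* is raised if $\Lambda_j>\zeta$.

Informally, $\Lambda_j$ is the log-wealth of a gambler who bets that the agent falls short of $w$, and $f$ reduces the variance of the bets. A large shortfall makes the gambler rich. The main difficulty is to show that this is unlikely when $w$ is attainable, although the trajectory may be confined to any part of the state space.

## 3. Main Result and Analysis

**Theorem 1.** *Under Assumption 1, if $T\ge H^2\zeta^{150}$, then with probability at least $1-\delta$ Algorithm RTT satisfies*

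$$\mathrm{Reg}=O\Big(\iota^9\sqrt{HSA/T}\Big).$$

*Since $\mathrm{Reg}\le1$, it follows that for every $T$,*

$$\mathrm{Reg}=\tilde O\left(\sqrt{\frac{HSA}{T}}+\frac{H^2(SA)^{150}}{T}\right),$$

*where $\tilde O$ hides powers of $\ln(KSAT/\delta)$.*

Compared with Cheung (2020), the $T^{-1/3}$ term disappears, $D\sqrt\Gamma$ becomes $\sqrt H$, and no term involves the diameter.

The leading term is optimal up to logarithms. For $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected total regret at least $0.015\sqrt{DSAT}$ on some scalar instance of diameter $D$ (Jaksch et al., 2010, Theorem 5). Making all $K$ reward types equal gives an instance of MDP-MMF with $H=D$.

The burn-in is polynomial but far too large for practical use, and we have not optimized its exponent. The earlier guarantee can be retained at short horizons by running the algorithm of Cheung (2020) whenever $T\le\zeta^{450}$. For larger $T$, either $T\ge D^3$ and Theorem 1 applies, or the earlier bound exceeds $1$. RTT runs $\tilde O((SA)^{10})$ episodes. Each needs at most $S+2$ convex programs of size polynomial in $S,A,K$, which we assume are solved exactly.

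Theorem 1 follows from two properties of TEST. Both assume $T\ge H^2\zeta^{150}$ and $1\le n\le T$, and hold conditionally on the history before the call.

**Proposition 1.** *There is $R=O(\sqrt{\zeta HT})$, with $R\ge\sqrt T$, such that the following holds with probability at least $1-\delta/T^2$. For all $\theta$, the steps of $\mathrm{TEST}(w,n)$ satisfy*

$$-R\le\sum_t(\rho_\theta-\theta^\top V_t)\le2n(\rho_\theta-\theta^\top w)^++R.$$

*Moreover, if the call accepts, then $\rho_\theta-\theta^\top w\ge-R/n$ for all $\theta$.*

**Proposition 2.** *If $w$ is attainable, then $\mathrm{TEST}(w,n)$ accepts with probability at least $1/2$.*

They are proved in Appendices B and C. Because of the factor $2$ in Proposition 1, one call need not come close to its target. Re-solving removes this factor.

**Proof of Theorem 1.** There are at most $PM\le T$ calls. An attainable target is rejected $3\iota$ times in a row with probability at most $2^{-3\iota}\le\delta/T^2$. So with probability at least $1-\delta$, this never happens and Proposition 1 holds for every call. We work on this event.

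A guess $\mu\le0$ gives an attainable target, so every phase ends with an acceptance and takes at least $n_r\ge\alpha_rT_r/(4M)$ steps. Since $\alpha_r=1/8$ for $r\ge5\iota$, at most $\sqrt T$ steps remain after the last phase.

Let $\bar\mu_r$ be the value of $\bar\mu$ at the start of phase $r$, and define

$$\Phi_r(\theta)=\theta^\top\Sigma_r+T_r\rho_\theta,\qquad \mu_r^*=\min_\theta\Phi_r(\theta),\qquad e_r=\bar\mu_r-\mu_r^*.$$

Then $\mu_0^*=T\,\mathrm{opt}$. The target of a guess $\mu$ has $\rho_\theta-\theta^\top w=(\Phi_r(\theta)-\mu)/T_r$, so it is attainable exactly when $\mu\le\mu_r^*$.

Let $l$ be the accepted index in phase $r$. If $l\ge1$, the preceding target was unattainable, so $2^{l-1}<e_r$. In either case, all guesses in the phase are at least $\mu_r^*-|e_r|-1$. Acceptance gives $e_r-2^l\le RT_r/n_r\le4MR/\alpha_r$. Therefore

$$\min\{e_r,0\}\le\bar\mu_{r+1}-\mu_r^*\le e_r/2+2MR/\alpha_r+1.\tag{5}$$

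The difference $\Phi_r(\theta)-\Phi_{r+1}(\theta)$ is the sum of $\rho_\theta-\theta^\top V_t$ over the phase. By Proposition 1, it lies between $-MR$ and $\alpha_r(\Phi_r(\theta)-\mu_r^*+|e_r|+1)+MR$. As $\alpha_r\le1$, we obtain

$$-\alpha_r|e_r|-2MR\le\mu_{r+1}^*-\mu_r^*\le MR.\tag{6}$$

Since $e_0\ge0$ and $\alpha_r\le1/8$, inequalities (5) and (6) give

$$e_r\ge-rMR,\qquad e_{r+1}\le\tfrac58|e_r|+3MR/\alpha_r.$$

Thus $\alpha_{r+1}e_{r+1}\le\frac{25}{32}\alpha_r|e_r|+4MR$. Starting from $\alpha_0e_0\le2M\sqrt T$, induction yields $\alpha_r|e_r|\le PMR$ for all $r$.

Summing (6), the final value of $\mu_r^*$ is at least $T\,\mathrm{opt}-P(P+2)MR$. At that time $\min_k\Sigma_{r,k}\ge\mu_r^*-\sqrt T$. Hence $T\cdot\mathrm{Reg}=O(\iota^8R)=O(\iota^9\sqrt{HSAT})$. ∎

## A. Auxiliary Results

Both propositions are immediate if $\max_kw_k>1$ or $n\le\sqrt T$. Taking the positive part of $w$ preserves attainability and only strengthens Proposition 1. We therefore fix one call with $w\in[0,1]^K$ and $n>\sqrt T$. Sums over $t$ refer to its steps.

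The letter $C$ denotes absolute constants independent of $c_0$. Numerical inequalities use that $c_0$ is large. Put

$$R_0=\sqrt{\zeta HT},\qquad \eta=\zeta/R_0,\qquad z=v-w,\qquad G_\theta=\rho_\theta-\theta^\top w.$$

The condition on $T$ gives $L\ge H\zeta^{53}$, $B\ge H\zeta^{64}$ and $\eta H\le H\sqrt{\zeta/T}\le b$. With $\sigma_g^2(i)=p_i(g-g(s(i)))^2$, we have the identities

$$\theta^\top z+\partial h_\theta=G_\theta-\Delta_\theta,\qquad \sigma_g^2(i)=\partial(g^2)(i)-2g(s(i))\,\partial g(i).\tag{7}$$

We also use three elementary facts.

**(F1)** If $q$ is the expected count vector of a trajectory stopped at an integrable stopping time, then $|q\cdot\partial g|\le\max g-\min g$.

**(F2)** For distributions $p,p'$, the distance $\gamma=\|\sqrt p-\sqrt{p'}\|_2$ satisfies $\gamma^2\le\mathrm{KL}$ in either order. Expanding $p'=(\sqrt p+(\sqrt{p'}-\sqrt p))^2$ gives

$$|p'g-pg|\le2\gamma\sqrt{pg^2}+\gamma^2\|g\|_\infty,\qquad p'g^2\le2pg^2+2\gamma^2\|g\|_\infty^2.$$

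Any two members of $\mathcal C(i)$ have $\gamma^2\le\min\{2,4\zeta/N(i)\}\le2\kappa(i)$.

**(F3)** Every quota is at most $\zeta/\kappa(i)=\zeta^{-8}\max\{N(i),\beta\}$. So an episode has at most $T$ steps, and the $l$-th use of $i$ in the call occurs when $\max\{N(i),\beta\}\ge l/3$.

Generate $2T$ independent outcomes for each pair in advance, to be used in order. Let $\mathcal E_1$ be the event that, for every pair $i$ and every run of $l$ consecutive outcomes, the empirical means $p',v'$ satisfy

$$l\,\mathrm{KL}(p'\|p_i)\le\zeta,\qquad \|v'-v(i)\|_\infty\le\sqrt{5\iota/l}.$$

Call an episode *valid* if $p$ is plausible and $\tilde v\ge v$ at its start. On $\mathcal E_1$, all episodes are valid.

For $h\in[0,H]^{\mathcal S}$, let $\epsilon_t=h(s_{t+1})-p_{i_t}h$ and $\mathcal V(h)=\sum_t\sigma_h^2(i_t)$. Let $E_j(i)$ be the sum of $\epsilon_t$ over the uses of $i$ in balancing episode $j$, and let $E_j=\sum_iE_j(i)$. Let $\mathcal E_2$ be the event that, for every such $h$, each of

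$$\eta\Big|\sum_t\epsilon_t\Big|,\qquad \eta\Big|\sum_jE_j\Big|,\qquad \sum_j\ln\cosh(\eta E_j),\qquad \sum_{j,i}\ln\cosh(\eta E_j(i))\tag{8}$$

is at most $\eta^2\mathcal V(h)+\zeta$.

**Lemma 1.** *Each of $\mathcal E_1,\mathcal E_2$ fails with probability at most $\delta/T^3$. On $\mathcal E_2$, every $h=h_\theta$ has $\mathcal V(h)\le8HT$, so the quantities in (8) are at most $9\zeta$.*

*Proof.* A given run violates the KL bound with probability at most $(l+1)^Se^{-\zeta}$ (Cover & Thomas, 2006, Theorem 11.2.1). By Hoeffding's inequality, it violates the reward bound with probability at most $2Ke^{-10\iota}$. A union bound over at most $4SAT^2$ runs handles $\mathcal E_1$.

Fix $h$ and a predictable sequence $c_t\in[-1,1]$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the variable $\exp(\eta\sum_tc_t\epsilon_t-\eta^2\mathcal V(h))$ has expectation at most $1$. Markov's inequality then controls the first two quantities in (8). For the last two, let $c_t$ be an independent random sign attached to $j$, respectively to $(j,i_t)$, and zero in exploration episodes. Averaging over the signs produces the products of hyperbolic cosines.

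Apply these bounds at level $\zeta-2$ to the at most $(HT+1)^S$ functions with values in $T^{-1}\mathbb Z\cap[0,H]$. Rounding an arbitrary $h$ down to this grid changes each side by at most $1$. This handles $\mathcal E_2$.

Finally, let $h=h_\theta$ and $\bar h=H-h$. By (7) and $\partial h\le1$, we have $\sigma_h^2\le\partial(\bar h^2)+2H$. The function $\bar h^2/H$ lies in $[0,H]^{\mathcal S}$ and satisfies $\mathcal V(\bar h^2/H)\le4\mathcal V(h)$. Telescoping and the first bound in (8) give

$$\mathcal V(h)\le H^2+H\big(4\eta\mathcal V(h)+R_0\big)+2HT\le\mathcal V(h)/2+4HT.\qquad∎$$

Let $n_j(i)$ be the number of uses of $i$ in balancing episode $j$.

**Lemma 2.** *In a valid balancing episode, $N(i)|p_iy_{d,i}|\le5\zeta^2$ for all $d\in\mathcal D_j$ and $i\in\mathcal I_W$. On $\mathcal E_1$, every $d\in\mathcal D_j$ also satisfies*

$$\sum_in_j(i)|p_iy_{d,i}|\le\zeta^{-5},\qquad \sum_i\big|Y_j(i;d)-n_j(i)p_iy_{d,i}\big|\le1/4.$$

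*In particular, the first alarm is never raised on $\mathcal E_1$.*

*Proof.* We have $\|y_{d,i}\|_\infty\le2b$. Combining (4) with (F2) gives $N(i)|p_iy_{d,i}|\le5\zeta^2$ and $N(i)p_iy_{d,i}^2\le4\zeta^2$. The bound on the first sum follows from $n_j(i)\le\zeta^{-8}N(i)$. The outcomes of $i$ in the episode form a consecutive run. So (F2) bounds the $i$-th term of the second sum by $2\sqrt{\zeta n_j(i)p_iy_{d,i}^2}+2\zeta b\le\zeta^{-2}$. ∎

**Lemma 3.** *Suppose that balancing episodes $1,\dots,m$ do not raise the first alarm. Then every $d\in\bigcap_{j\le m}\mathcal D_j$ satisfies*

$$\Lambda_m\ge-\sum_{j\le m}\ell_j(d)-\zeta/100.$$

*In particular, the choice $d=0$ gives $\Lambda_m\ge-\zeta/100$.*

*Proof.* Since $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$, we have $\Lambda_m\ge-\sum_j\ell_j(d_j)$. Let $\nabla_j=\nabla\ell_j(d_j)$. Expanding the update gives

$$\ell_j(d_j)-\ell_j(d)=\|d_j-d\|_{\mathbf A_{j-1}}^2-\|\bar d_{j+1}-d\|_{\mathbf A_j}^2+\tfrac14\nabla_j^\top\mathbf A_j^{-1}\nabla_j.$$

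Projection does not increase the distance to $d$, so the first two terms sum over $j$ to at most $\|d\|_2^2\le1$.

For any $d'$, we have $\nabla_j^\top d'=(1+2Y_j(d_j))Y_j(d')+2\sum_iY_j(i;d_j)Y_j(i;d')$. Cauchy–Schwarz gives $\nabla_j\nabla_j^\top\preceq5Q_j$. The last terms therefore sum to at most

$$\tfrac54\sum_j\mathrm{tr}(\mathbf A_j^{-1}Q_j)\le\tfrac54\ln\det\mathbf A_m.$$

Each $\tilde z(i)$ takes at most $\log_2(4T)$ values during the call. Hence $\mathbf A_m-I$ has rank at most $S+SA\log_2(4T)$, whatever the value of $K$. Its trace is at most $2(K+2)T^2J$. Thus $\ln\det\mathbf A_m\le CSA\iota^2$, which proves the claim. ∎

## B. Proof of Proposition 1

Work on $\mathcal E_1\cap\mathcal E_2$. Fix any $\theta$ and drop it from the subscripts. Let the call take $n'$ steps, and let $\mathcal L=\sum_t\Delta(i_t)\ge0$. Split $n'=n_{\rm e}+n_{\rm b}$ and $\mathcal L=\mathcal L_{\rm e}+\mathcal L_{\rm b}$ between exploration and balancing episodes. Two lemmas bound the two parts.

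**Lemma 4.** $\mathcal L_{\rm e}\le n_{\rm e}G+nG^+/10+CR_0$.

**Lemma 5.** $\mathcal L_{\rm b}\le n_{\rm b}G+(n'|G|+\mathcal L)/10+CR_0$.

Adding them and rearranging gives

$$0\le\mathcal L\le2nG^+-n'(-G)^++CR_0.$$

If the call accepts, then $n'=n$, and so $G\ge-CR_0/n$. Moreover,

$$\sum_t(\rho-\theta^\top V_t)=\mathcal L+\sum_t\partial h(i_t)+\sum_t\theta^\top(v(i_t)-V_t).$$

The first sum on the right has absolute value at most $H+9R_0$, by Lemma 1. The second has absolute value at most $\sqrt{5\iota SAT}\le R_0$, by $\mathcal E_1$ and Cauchy–Schwarz. This proves the proposition.

### B.1. Proof of Lemma 4, which bounds the exploration cost

An executed plan $(q,\tilde p)$ has positive value, so $\|q\|_1\le L$ and $q\cdot\tilde z_k\ge-B$ for all $k$. Since $\tilde v_k-v_k\le\sqrt\kappa$ and $\kappa\cdot q\le1$, Cauchy–Schwarz gives $q\cdot z_k\ge-B-\sqrt L$.

Define $\mathrm{Err}=\sum_iq(i)|\tilde p_ih-p_ih|$ and $\tilde{\mathcal V}=\sum_iq(i)\tilde p_i(h-h(s(i)))^2$. Then

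$$\mathrm{Err}\le3\sqrt{\tilde{\mathcal V}}+2H,\qquad \tilde{\mathcal V}\le H^2+2H(L+\mathrm{Err}).$$

The first inequality follows from (F2) and $\kappa\cdot q\le1$. The second follows from (7) and (F1), applied to $H-h$ under $\tilde p$, together with $\partial h\le1$. Hence $\mathrm{Err}\le C\sqrt{HL}$.

By (F1) under $\tilde p$, we have $|q\cdot\partial h|\le H+\mathrm{Err}$. So (7) gives

$$q\cdot\Delta\le G\|q\|_1+B+C\sqrt{HL}.$$

The realized counts are at most $\zeta q$, and $\Delta\ge0$. Let $\bar n$ be the sum of $\zeta\|q\|_1$ over the executed plans. Then

$$\mathcal L_{\rm e}\le G\bar n+\zeta J(B+C\sqrt{HL})\le G\bar n+CR_0.$$

The lemma follows from $n_{\rm e}\le\bar n\le\zeta JL\le n/10$. ∎

### B.2. Proof of Lemma 5, which bounds the balancing cost

If the last balancing episode is cut off at step $n$, perform its update for the purpose of the analysis. By Lemma 2 and the second alarm, the final value of $\Lambda$ is at most $\zeta+1$.

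Lemma 3 is deterministic, so its comparator may depend on the trajectory. With $1/0=\infty$, take

$$d=\lambda(\theta,h),\qquad \lambda=\min\Big\{\eta,\ \frac{\zeta^2}{n'|G|+\mathcal L}\Big\}.$$

We first check that $d\in\mathcal D_j$ for every $j$. The range constraints follow from $\lambda\le\eta$. By (7),

$$p_iy_{d,i}=\lambda\big[G-\Delta(i)+\theta^\top(\tilde v(i)-v(i))\big].\tag{9}$$

The pair $i$ is used at least $N(i)$ times in the call. So $N(i)\le n'$, $N(i)\Delta(i)\le\mathcal L$ and $N(i)\sigma_h^2(i)\le8HT$. It follows that

$$N(i)|p_iy_{d,i}|\le\zeta^2+\zeta,\qquad N(i)p_iy_{d,i}^2\le18\zeta.$$

Fact (F2) now gives (4). Lemma 3 therefore yields $\sum_j\ell_j(d)\ge-2\zeta$.

Next, write $Y_j(i;d)=n_j(i)p_iy_{d,i}+\lambda E_j(i)$. Lemma 2 bounds the first part and shows that $\sum_i|\lambda E_j(i)|\le1$. We have $a^2\le3\ln\cosh a$ for $|a|\le1$, and $\lambda\le\eta$. So Lemma 1 gives

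$$\sum_jd^\top Q_jd\le4J\zeta^{-10}+6\sum_j\ln\cosh(\eta E_j)+6\sum_{j,i}\ln\cosh(\eta E_j(i))\le C\zeta.$$

Thus $\sum_jY_j(d)\ge-C\zeta$. By (9), this says that

$$\mathcal L_{\rm b}\le n_{\rm b}G+C\zeta/\lambda+\sum_jE_j+\sum_{t\text{ balancing}}\theta^\top(\tilde v(i_t)-v(i_t)).$$

The first sum is at most $9R_0$. By (2) and (F3), the $l$-th use of a pair contributes at most $2\sqrt{15\iota/l}$ to the second sum, which is therefore at most $R_0$. Finally, $\zeta/\lambda\le R_0+(n'|G|+\mathcal L)/\zeta$ and $C/\zeta\le1/10$. ∎

## C. Proof of Proposition 2

Now $G_\theta\ge0$ for all $\theta$. We construct one fixed comparator that nearly attains $w$ on each block of a partition of the states. We then show that a balancing episode samples the pairs of each block in nearly the proportions $x_j$. Put $\omega=\zeta^{60}$.

**Lemma 6.** *There are a vector $x^*$ and a set of links $(i,s')$, depending only on the instance, $w$ and $n$, with the following properties. A block is a connected component of the undirected graph that joins $s(i)$ to $s'$ for each link.*

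*(a) For some $\nu\in[1,2S]$, we have $x^*(s)=\nu+(1-1/n)\sum_ix^*(i)p_i(s)$ for all $s$. Hence $\|x^*\|_1\le2S^2n$. Also $x^*(i)\ge1/((SA)^2T)$ for all $i$.*

*(b) Every link has $x^*(i)p_i(s')\ge\omega$.*

*(c) If $\psi\in[0,1]^{\mathcal S}$ is constant on blocks, $\vartheta\ge0$ and $f\ge0$, then*

$$\sum_i\psi(s(i))x^*(i)\big[\vartheta^\top z(i)+\partial f(i)\big]\ge-\zeta^{63}\big(H\|\vartheta\|_1+\|f\|_\infty\big).$$

**Lemma 7.** *In a valid balancing episode, $W$ is a union of blocks and $x^*\in\mathcal F_j$.*

**Lemma 8.** *Condition on the history before an episode, and let the episode finish even if it passes step $n$.*

*(a) A valid exploration episode ends with a ring with probability at least $1/5$. A balancing episode is ended by a quota with probability at most $\zeta^{-4}$.*

*(b) Suppose that balancing episode $j$ is valid and $\sum_ix^*(i)/x_j(i)\le3\zeta$. Then some $\psi\in[0,1]^{\mathcal S}$, constant on blocks and zero outside $W$, satisfies*

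$$\kappa(i)\,\big|\mathbb E\,n_j(i)-\psi(s(i))x_j(i)\big|\le4\zeta^{-4}\qquad\text{for all }i.$$

We deduce the proposition first. Let the episode in progress at step $n$ finish fictitiously, which does not affect the decision. On $\mathcal E_1$ the first alarm is never raised, so two causes of rejection remain.

**Running out of episodes.** By (F3), the $l$-th use of a pair rings with probability at most $3\beta/l$. So the expected number of rings is at most $6SA\beta\iota$. By Lemma 8(a), the expected number of valid exploration episodes is at most five times this.

A balancing episode ends by a ring, a quota, or an exit from $W$. After an exit, either the call ends, or $N$ changes, or an exploration episode follows. The vector $N$ changes at most $SA\log_2(4T)$ times. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal E_1}\cdot\#\text{episodes}\big]\le CSA\beta\iota+J\zeta^{-4}\le J/10.$$

The probability that $\mathcal E_1$ holds and all $J$ episodes are used is thus at most $1/10$.

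**The second alarm.** Define

$$\mathsf{Br}(u)=\sum_i\big[x^*(i)u(i)-1-\ln(x^*(i)u(i))\big]\ge0.$$

Lemma 6(a) gives $\mathsf{Br}(u_1)\le3SA\iota\le\zeta/100$. In a valid episode $x^*\in\mathcal F_j$, so optimality of $x_j$ gives $(u_j-1/x_j)\cdot(x^*-x_j)\ge0$. Consequently,

$$\mathsf{Br}(u_j)-\mathsf{Br}(1/x_j)\ge\sum_i\big[u_j(i)x_j(i)-1-\ln(u_j(i)x_j(i))\big]\ge0.\tag{10}$$

Set $Z_0=\zeta/50$ and

$$Z_j=Z_{j-1}-\sum_i\frac{x^*(i)}{x_j(i)}Y_j(i;d_j).$$

Freeze this process once it exceeds $\zeta$, the call ends, or an invalid episode is about to start. For every step of the process without a first alarm, (10) and the update rule give, by induction,

$$Z_j\ge\mathsf{Br}(u_{j+1})+(\Lambda_j+\zeta/100).\tag{11}$$

Both summands are nonnegative, the second by Lemma 3.

Before an unfrozen step we therefore have $\mathsf{Br}(1/x_j)\le\zeta$. Since $a-1-\ln a\ge a/2-1$, this implies $\sum_ix^*(i)/x_j(i)\le3\zeta$, so Lemma 8(b) applies. Conditionally on the past, $\mathbb E\,Y_j(i;d_j)=\mathbb E[n_j(i)]\,p_iy_{d_j,i}$. By Lemma 2 and (2),

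$$\big|\mathbb E\,Y_j(i;d_j)-\psi(s(i))x_j(i)\,p_iy_{d_j,i}\big|\le4\zeta^{-4}\cdot5\zeta^2/\beta=20\zeta^{-11}.$$

Using Lemma 6(c) and $\tilde z\ge z$, the conditional drift of $Z_j$ is at most

$$2b\zeta^{63}+3\zeta\cdot20\zeta^{-11}\le61/J.$$

The final value $Z$ thus has expectation at most $\zeta/50+61$. It is nonnegative on $\mathcal E_1$. It is always at least $-3\zeta T$, because only the last step can violate (11), and $|Y_j(i;d_j)|\le T$. Therefore

$$\zeta\Pr(Z>\zeta)\le\zeta/50+61+3\zeta T\Pr(\mathcal E_1^c)\le\zeta/10.$$

On $\mathcal E_1\cap\{Z\le\zeta\}$, inequality (11) rules out the second alarm. The total probability of rejection is at most $1/5+\delta/T^3\le1/2$, which proves the proposition.

### C.1. Proof of Lemma 6, which constructs the comparator

Fix a partition $\Pi$ of $\mathcal S$. A *leg* is a trajectory that dies with probability $1/n$ after each step, and otherwise ends on entering a different part of $\Pi$. As the policy varies, the expected count vectors of legs from a state $s$ form a compact convex set.

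For each $\theta$, the greedy policy gives a leg $q$ with $q\cdot\theta^\top z\ge-H$, by (7), (F1) and $G_\theta\ge0$. By the minimax theorem, there is one leg $q_s$ with $q_s\cdot z_k\ge-H$ for all $k$.

Start one trajectory at each state. Each trajectory follows these legs, beginning a new one whenever it changes parts, until it dies. The total expected counts $x_\Pi$ satisfy the balance equation in (a) with $\nu=1$. They form a nonnegative combination of the vectors $q_s$, with total weight

$$\tau_\Pi=S+(1-1/n)\sum_{(i,s')\text{ crossing }\Pi}x_\Pi(i)p_i(s').$$

Let $\Omega=2S^2A\omega$, and begin with the partition into singletons.

- If $\tau_\Pi\le\Omega$, keep $x_\Pi$ and stop.
- Otherwise keep $(\Omega/\tau_\Pi)x_\Pi$. Its crossing flow is at least $\Omega-S\ge S^2A\omega$, so some crossing $(i,s')$ carries flow at least $\omega$. Declare it a link, merge its two parts, and repeat.

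The one-part partition has $\tau_\Pi=S$, so at most $S$ vectors are kept. Let $x^{\rm unif}$ be the analogous count vector of the uniform policy, scaled to have mass $1$. Define $x^*$ as the sum of $x^{\rm unif}$ and the kept vectors. Then (a) and (b) hold.

For (c), each leg is supported in one final block, on which $\psi$ is constant. By (F1), each leg contributes at least $-(H\|\vartheta\|_1+\|f\|_\infty)$ per unit weight. The vector $x^{\rm unif}$ has mass $1$, so it obeys the same bound. The total weight is at most $S\Omega+1\le\zeta^{63}$. ∎

### C.2. Proof of Lemma 7, which locates the comparator

For $\vartheta\ge0$ with $\|\vartheta\|_1\le1$, let $U_\vartheta(s)\ge0$ be the maximum of $q\cdot(\kappa-1/L+\vartheta^\top\tilde z/B)$ over plans from $s$. The minimax theorem gives $\mathrm{val}(s)=\min_\vartheta U_\vartheta(s)$.

Using a pair $i$ under the true kernel and continuing with optimal plans gives a plan, since the sets $\mathcal C(\cdot)$ are convex. Therefore

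$$U_\vartheta(s(i))\ge\kappa(i)-1/L+\vartheta^\top z(i)/B+(1-\kappa(i))p_iU_\vartheta.$$

Write $\vartheta=a\theta$ with $a\in[0,1]$, and put $(h,G,\Delta)=a(h_\theta,G_\theta,\Delta_\theta)$. Define

$$\chi=\big(1-U_\vartheta-(H-h)/B\big)^+\in[0,1]^{\mathcal S}.$$

Substituting (7) in the preceding inequality shows that, whenever $\chi(s(i))>0$,

$$\chi(s(i))\le(1-\kappa(i))p_i\chi+1/L+(\Delta(i)-G)/B.\tag{12}$$

We claim that

$$\sum_ix^*(i)\big[\sigma_\chi^2(i)+2\kappa(i)\chi(s(i))^2\big]\le X/8.\tag{13}$$

This is trivial if $\chi=0$. Otherwise, apply (12) to a greedy pair at a maximizer of $\chi$. This gives $G/B\le1/L$.

Put $\varepsilon(i)=1/L+\Delta(i)/B$. Since $G\ge0$, every pair satisfies $\chi(s(i))\le(1-\kappa(i))p_i\chi+\varepsilon(i)$. In particular $p_i\chi\ge\chi(s(i))-\varepsilon(i)$, and so

$$-\partial\chi(i)\le\varepsilon(i)-\kappa(i)p_i\chi\le2\varepsilon(i)-\kappa(i)\chi(s(i)).$$

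By (7), the bracket in (13) is at most $\partial(\chi^2)(i)+4\varepsilon(i)$. Lemma 6(a) gives $x^*\cdot\partial(\chi^2)\le\|x^*\|_1/n\le2S^2$. Lemma 6(c), with $\psi=1$ and $f=h$, gives $x^*\cdot\Delta\le G\|x^*\|_1+2H\zeta^{63}$. Hence

$$x^*\cdot\varepsilon\le2\|x^*\|_1/L+1\le4S^2\zeta^{22}+1,$$

and (13) follows.

By (13) and Lemma 6(b), each such function $\chi$ changes by at most $\sqrt{X/\omega}=\zeta^{-18}$ across a link. The supremum of $\chi(s)$ over $\vartheta$ is within $H/B$ of $1-\mathrm{val}(s)$. So $\mathrm{val}$ changes by at most $\zeta^{-18}+2H/B<1/(4S)$ across a link. By the choice of the threshold $c$, the set $W$ is a union of blocks.

For $i\in\mathcal I_W$, choose $\vartheta$ with $U_\vartheta(s(i))\le1/2$. Then $\chi(s(i))\ge1/4$, and (13) gives $\kappa(i)x^*(i)\le X$. Finally, $x^*$ satisfies (3) with $\tilde p=p$, by Lemma 6(a) and $\kappa\ge1/n$. ∎

### C.3. Proof of Lemma 8, which compares plans with episodes

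Under any kernel, an episode ends with a ring at $i$ with probability $\kappa(i)$ times its expected number of uses of $i$.

Record an episode without the transition made at its ringing step. Let $\hat q$ be its expected counts under $\hat p$. For plausible $p'$, the chain rule bounds the KL divergence between the laws of this record under $\hat p$ and $p'$ by

$$\sum_{i:\kappa(i)<1}\hat q(i)\,\zeta/N(i)\le(\zeta/\beta)\,\kappa\cdot\hat q\le\zeta^{-8}.$$

By Pinsker's inequality, the laws under any two plausible kernels are within total variation distance $2\zeta^{-4}$.

**Part (a).** Under $\tilde p$ and without quotas, an executed exploration plan rings with probability $\kappa\cdot q>1/4$. By Markov's inequality, it exceeds a quota with probability at most $SA/\zeta$. Its true ring probability is therefore at least $1/4-SA/\zeta-2\zeta^{-4}\ge1/5$.

In a balancing episode, reaching a quota requires $\lfloor\zeta/\kappa(i)\rfloor$ uses of some pair $i$ without a ring. Under any kernel, this has probability at most $SAe^{1-\zeta}\le\zeta^{-4}$.

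**Part (b).** Write $x=x_j$, and let $\tilde p$ satisfy (3) for $x$. For $s,s'\in W$, set

$$F(s,s')=\sum_{i:s(i)=s}x(i)(1-\kappa(i))\tilde p_i(s').$$

Under $\tilde p$ and without quotas, the expected counts have the form $\phi(s(i))x(i)$, where

$$\phi(s')x(s')=\mathbf 1(s'=s^\circ)+\sum_{s\in W}\phi(s)F(s,s').$$

Iterating (3) shows that $0\le\phi\le1$. The row and column sums of $F$ at $s$ are both at most $x(s)$. Therefore

$$\sum_{s,s'}F(s,s')(\phi(s)-\phi(s'))^2\le2\sum_sx(s)\phi(s)^2-2\sum_{s,s'}F(s,s')\phi(s)\phi(s')=2\phi(s^\circ)\le2.\tag{14}$$

Consider a link $(i,s')$ inside $W$. By hypothesis $x(i)\ge x^*(i)/(3\zeta)$. Fact (F2) and $\kappa(i)x(i)\le X$ give

$$\sqrt{x(i)\tilde p_i(s')}\ge\sqrt{\omega/(3\zeta)}-\sqrt{2X}\ge\sqrt{\omega/(12\zeta)}.$$

By (2), $F(s(i),s')\ge\omega/(48\zeta)$. So (14) shows that $\phi$ changes by at most $10\sqrt{\zeta/\omega}$ across the link.

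By Lemma 7, $W$ is a union of blocks. Let $\psi$ be the maximum of $\phi$ on each block in $W$, and zero elsewhere. On $W$ we have $0\le\psi-\phi\le10S\sqrt{\zeta/\omega}\le\zeta^{-28}$. Replacing $\phi$ by $\psi$ thus changes $\kappa(i)\phi(s(i))x(i)$ by at most $X\zeta^{-28}=\zeta^{-4}$. Restoring the quotas and the true kernel changes the probability of a ring at $i$ by at most $3\zeta^{-4}$. Adding the two errors proves the claim. ∎
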